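\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hf}{\widehat f}
\newcommand{\cL}{\check\Lambda}
\newcommand{\tS}{\tilde\Sigma}
\newcommand{\tO}{\tilde\Omega}
\newcommand{\tD}{\tilde\Delta}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
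\title{Optimal Rates and Inference for the Penalized Likelihood Estimator of Approximate Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bai and Liao (2012) estimate the loadings and the sparse error covariance of a large factor model jointly, by a weighted $l_1$ penalized Gaussian likelihood. They prove consistency in an averaged norm, and leave open the optimal rates, operator norm consistency and the limiting distributions. We address all three for the global minimizer of this nonconvex criterion, allowing the dimension $N$ to be far larger than the sample size $T$. Their conditions yield a much faster Frobenius rate than was known, but a counterexample shows that they do not yield operator norm consistency. Under one further condition, which holds for banded, spatially decaying and diagonally dominant covariances, the minimizer is unique and attains the operator norm rate that is minimax when the errors are observed. With SCAD or adaptive weights, the loadings, the factors and the nonzero covariance entries have the normal limits of their infeasible counterparts. The restriction $T=o(N^2)$, which appears in the theory for principal components and for the two-step estimator, is not needed.
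\end{abstract}

\section{Introduction}
Large panels in economics and finance are often described by the factor model
\begin{equation}\label{model}
y_t=\alpha+\Lambda_0f_t+u_t,\qquad t\le T,
\end{equation}
where only the $N\times1$ vector $y_t$ is observed, $f_t$ contains $r$ common factors, and $\Lambda_0=(\lambda_{01},\dots,\lambda_{0N})'$ contains the loadings. In an \textit{approximate} factor model (Chamberlain and Rothschild 1983) the covariance $\Sigma_0$ of $u_t$ need not be diagonal, and an efficient estimator of $f_t$ has to weight the data by an estimate of $\Sigma_0^{-1}$.

Bai and Liao (2012), henceforth BL, take $\Sigma_0$ to be sparse and estimate $(\Lambda_0,\Sigma_0)$ by penalized likelihood; see also Bai and Liao (2016). Their main theorem (Theorem 4.1) states that $N^{-1}\|\hS-\Sigma_0\|_F^2$, $N^{-1}\|\hL-\Lambda_0\|_F^2$ and $\|\hf_t-f_t\|$ are $o_p(1)$. They pose the optimal rates and the limiting distributions as open problems, and identify operator norm consistency of $\hS$ as the obstacle. The criterion is nonconvex, and $\Lambda\Lambda'$ has eigenvalues of order $N$. Moreover, when $N>T$ the unnormalized Frobenius error does not vanish, so it cannot be used to localize the minimizer.

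This paper gives four results for the same estimator. First, under BL's conditions, the terms $\sqrt{\log N/T}+(\log N)/N$ in their bound for $N^{-1}\|\hS-\Sigma_0\|_F^2$ can be replaced by $(\log N)/T+N^{-2}$ when there are $O(N)$ large entries, and by $1/T$ under row sparsity. Second, under one more condition on $\Sigma_0$, the global minimizer is unique and converges in operator norm. For the plain Lasso the rate is $m_N(\log N/T)^{(1-q)/2}$ over the usual $l_q$ sparsity classes, with no irrepresentable condition and no lower bound on the nonzero entries. Third, the added condition cannot simply be deleted: without it, BL's adaptive Lasso estimator can be inconsistent in operator norm. Fourth, we derive the limiting distributions of the loadings, the factors and the entries of $\hS$.

The sharp results we know of concern other estimators. Fan, Liao and Mincheva (2013) threshold principal component (PC) residuals and obtain the rate $m_N(\sqrt{\log N/T}+N^{-1/2})^{1-q}$. Liao (2016) reports that $N^{-1/2}$ can be reduced to $N^{-1}$. In the exactly sparse case our rate has no such term. Normal limits for the loadings are derived under $T=o(N^2)$ for PC (Bai 2003), for the likelihood with a diagonal covariance (Bai and Li 2016), and for BL's two-step method. Poignard and Terada (2020) obtain error bounds and support recovery for another two-step method. For the joint estimator, Wang, Yang and Yao (2019) study computation. When $u_t$ is observed, Lam and Fan (2009) give rates for a local minimizer, which depend on the total number of nonzero entries rather than the number per row.

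Several ideas in the proofs have precedents. Constructing a good stationary point and then proving it unique is the strategy of Ravikumar et al.\ (2011) and Loh and Wainwright (2017). Lemma \ref{curv} is a form of restricted strong convexity (Negahban et al.\ 2012). The constant in our added condition is a vector-valued version of one that Mathias and Pang (1990) introduced for linear complementarity problems. The new steps are a curvature inequality for the concentrated factor likelihood on the whole parameter space, and a row-by-row analysis of the first order conditions.

Section 2 describes the model and the estimator. Section 3 contains the rates and the counterexample, and Section 4 the inferential theory. Section 5 concludes, and the appendices contain the proofs.

\medskip\noindent\textbf{Notation}

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $\langle A,B\rangle=\tr(A'B)$, and $\|A\|_1=\max_i\sum_j|A_{ij}|$. For symmetric $A$, $\|A\|\le\|A\|_1$. Also $|A|_\infty=\max_{ij}|A_{ij}|$, $|A|_1=\sum_{ij}|A_{ij}|$,
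\[
\|A\|_{2,\infty}^2=\max_i\sum_jA_{ij}^2,\qquad \|A\|_{1,2}^2=\sum_i\Big(\sum_j|A_{ij}|\Big)^2 .
\]
For an index set $S$, $A_S$ is $A$ with the entries outside $S$ set to zero. Limits are taken as $N,T\to\infty$ with $r$ fixed and known. The letters $c,C$ denote positive constants that may change between lines, and ``wpa1'' means with probability approaching one.

\section{Approximate Factor Models}
\subsection{The model}
Let the data be generated as $y_t=\alpha_g+\Lambda_gg_t+u_t$ with nonrandom $\Lambda_g$. Put $\Sigma_0=(\sigma_{ij})$, $\Omega_0=\Sigma_0^{-1}$, $\Xi=\Omega_0\Lambda_g$, $Q_N=N^{-1}\Lambda_g'\Xi$, and
\[
\nu_T=\sqrt{\frac{\log N}{T}},\quad U_T=\frac1T\sum_{t}(u_tu_t'-\Sigma_0),\quad B_g=\frac1T\sum_tu_tg_t',\quad \bar u=\frac1T\sum_tu_t .
\]

\begin{assum}\label{dgp}
(i) $(g_t,u_t)$ is strictly stationary with mean zero, $Eg_tg_t'=I_r$ and $Eu_tg_t'=0$.\\
(ii) For some $r_1,r_2>0$ and all $s>0$, $P(|u_{it}|>s)\le C e^{-cs^{r_1}}$ and $P(|g_{kt}|>s)\le Ce^{-cs^{r_2}}$.\\
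(iii) The strong mixing coefficients satisfy $\alpha(k)\le e^{-ck^{r_3}}$ for some $r_3>0$.\\
(iv) $\nu_T\to0$, and $|U_T|_\infty+|B_g|_\infty+|\bar u|_\infty\le C\nu_T$ wpa1.
\end{assum}

Part (iv) follows from (i)--(iii) when $T$ grows faster than a suitable power of $\log N$ (Fan, Liao and Mincheva 2011, Lemmas A.3 and B.1). BL's proofs rely on it through their Lemma A.1.

\begin{assum}\label{par}
(i) $|\Lambda_g|_\infty\le C$ and $\lambda_{\min}(\Lambda_g'\Lambda_g)\ge cN$.\\
(ii) $Q_N$ is diagonal, with decreasing entries that are at least $c$ apart.\\
(iii) $\|\Sigma_0\|_1\le M-c$ and $\|\Omega_0\|_1\le M-c$ for a known constant $M$.
\end{assum}

These are BL's conditions, with strict inequalities read as uniform in $N$. Like BL, we normalize the factors in the sample. Let $\bar g$ and $S_g$ be the sample mean and covariance of $g_t$. Let $H=S_g^{1/2}O_g$, where $O_g$ is orthogonal with nonnegative diagonal and makes $H'Q_NH$ diagonal and decreasing. Then (\ref{model}) holds with
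\[
f_t=H^{-1}(g_t-\bar g),\qquad \Lambda_0=\Lambda_gH .
\]
Here $\sum_tf_t=0$, $T^{-1}\sum_tf_tf_t'=I_r$, $\Lambda_0'\Omega_0\Lambda_0$ is diagonal, and $H=I_r+O_p(T^{-1/2})$.

\subsection{Conditional sparsity}
Split the pairs $(i,j)$ into two nonempty symmetric sets. The set $S_U$ contains the diagonal and the large entries of $\Sigma_0$, and $S_L$ contains the rest. The split is unknown to the user. Let $D$ be the number of off-diagonal pairs in $S_U$, and
\[
m=\max_i\#\{j:(i,j)\in S_U\},\qquad \tau_N=|(\Sigma_0)_{S_L}|_\infty,\qquad \rho_N=\|(\Sigma_0)_{S_L}\|_1 .
\]

\subsection{Penalized maximum likelihood}
Let $S_y=T^{-1}\sum_t(y_t-\bar y)(y_t-\bar y)'$ and
\[
\ell(\Lambda,\Sigma)=\log\det(\Lambda\Lambda'+\Sigma)+\tr\big(S_y(\Lambda\Lambda'+\Sigma)^{-1}\big),\qquad \pen(\Sigma)=\sum_{i,j}p_{ij}|\Sigma_{ij}| .
\]
Here $p_{ii}=0$, and $p_{ij}=\mu_Tw_{ij}$ for $i\ne j$, with symmetric and possibly random weights $w_{ij}\ge0$. Let $\Gamma$ be the set of positive definite $\Sigma$ with $\|\Sigma\|_1\le M$ and $\|\Sigma^{-1}\|_1\le M$. The joint estimator is any global minimizer
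\begin{equation}\label{est}
(\hL,\hS)\in\arg\min_{\Lambda\in\mathbb R^{N\times r},\ \Sigma\in\Gamma}\ \ell(\Lambda,\Sigma)+\pen(\Sigma).
\end{equation}
With $\hO=\hS^{-1}$, we rotate $\hL$ so that $\hL'\hO\hL$ is diagonal and decreasing. Each column is signed to have a nonnegative inner product with the same column of $\Lambda_0$. The factor estimator is $\hf_t=(\hL'\hO\hL)^{-1}\hL'\hO(y_t-\bar y)$.

BL also bound the eigenvalues of $N^{-1}\Lambda'\Lambda$. By Lemma \ref{prof} that constraint is inactive wpa1. They define $\Gamma$ by strict inequalities, and we close it so that a minimizer exists. All our results also hold for any minimizer over their set.

Let $R^{PC}$ be $S_y$ minus its first $r$ principal components. The three weights considered by BL are
\[
\text{Lasso: } w_{ij}=1,\qquad \text{adaptive Lasso: } w_{ij}=(|R^{PC}_{ij}|+\delta_T)^{-\gamma},
\]
\[
\text{SCAD: } w_{ij}=\min\big\{1,\ (a-|R^{PC}_{ij}|/\mu_T)_+/(a-1)\big\},
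\]
with $\gamma,\delta_T>0$ and $a>2$. We write $p_U=\max_{S_U}p_{ij}$ and $p_L=\min_{S_L}p_{ij}$. Below, $C_0$ is a sufficiently large constant that depends only on the constants in Assumptions \ref{dgp} and \ref{par}.

\section{Rates of Convergence}
\subsection{Frobenius norm}
Let $\kappa_T=\sum_{S_L}p_{ij}|\sigma_{ij}|$ and
\[
a_T^2=\Big(1+\frac DN\Big)\Big(\nu_T+\frac1N\Big)^2+\frac{p_U^2D+\kappa_T}{N},\qquad \bar a_T=a_T\sqrt{1+\frac DN}+\frac{a_T^2}{p_L}.
\]

\begin{thm}\label{frob}
Suppose Assumptions \ref{dgp} and \ref{par} hold, and $p_L\ge C_0(\nu_T+N^{-1})$ wpa1. Then, for each $t$,
\[
\frac1N\|\hS-\Sigma_0\|_F^2=O_p(a_T^2),\quad \max_{j\le N}\|\hl_j-\lambda_{0j}\|=O_p(\bar a_T),\quad \|\hf_t-f_t\|=O_p(\bar a_T^{1/2}).
\]
If also $m(\nu_T+N^{-1})\to0$, the first bound holds with $(\nu_T+N^{-1})^2$ replaced by $T^{-1}$.
\end{thm}

\begin{remark}
BL's Assumptions 4.1 and 4.2 give $p_L\gg\nu_T+N^{-1}$. They also make each of
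\[
(1+\tfrac DN)(\nu_T+\tfrac1N),\quad p_U\big(\sqrt{D/N}+\tfrac DN\big),\quad (1+\tfrac DN)\tfrac{\kappa_T}N,\quad \tfrac{p_U^2D}{Np_L},\quad \tfrac{\kappa_T}{Np_L}
\]
tend to zero. Hence $a_T\le\bar a_T=o_p(1)$, so Theorem \ref{frob} contains their main theorem and makes the consistency of the loadings uniform in $j$. The bound in their Lemma C.3 is never smaller than $\nu_T+(\log N)/N$. Ours reaches the parametric order $(N+D)/(NT)$ when $p_U=\kappa_T=0$.
\end{remark}

\subsection{Operator norm and sparsistency}
For a symmetric matrix $A$ define
\[
\theta(A)=\inf\Big\{\max_i\,(AX)_{ii}:\ X\text{ positive semidefinite},\ \max_iX_{ii}=1\Big\}.
\]
Replacing both maxima by sums would give $\lambda_{\min}(A)$, so $\theta$ is a row-wise analogue of the smallest eigenvalue. Since $|X|_\infty=1$, we have
\begin{equation}\label{lip}
|\theta(A_1)-\theta(A_2)|\le\|A_1-A_2\|_1 .
\end{equation}

\begin{assum}\label{theta}
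$\theta(\Omega_0)\ge c$.
\end{assum}

\begin{lem}\label{suff}
Under Assumption \ref{par}(iii), Assumption \ref{theta} holds if $A=\Sigma_0$ or $A=\Omega_0$ satisfies either of the following:\\
(i) $A_{ii}-\sum_{j\ne i}|A_{ij}|\ge c$ for all $i$;\\
(ii) for some metric $d$ on $\{1,\dots,N\}$ and a fixed $\beta>0$,
\[
\max_i\sum_j|A_{ij}|(1+d(i,j))^{\beta}\le C,\qquad \max_i\sum_j(1+d(i,j))^{-2\beta}\le C.
\]
\end{lem}

Case (i) permits an arbitrary network of correlations. Case (ii) covers fixed bandwidths, blocks of bounded size, cross-sectional ARMA errors, and polynomial decay on a lattice. The metric, and hence the ordering of the units, need not be known.

\begin{assum}\label{weights}
Let $e_T=\nu_T+\tau_N+p_U$ and $b_T=me_T+\rho_N$.\\
(i) $m=o(N)$ and $b_T=o_p(1)$.\\
(ii) $p_L\ge C_0(\nu_T+\tau_N)$ and $p_U\le Cp_L$ wpa1.
\end{assum}

The following is the central result of the paper.

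\begin{thm}\label{main}
Suppose Assumptions \ref{dgp}, \ref{par}, \ref{theta} and \ref{weights} hold.\\
(i) Wpa1, problem (\ref{est}) has a unique solution $(\hL\hL',\hS)$, $\hS$ is interior to $\Gamma$, and
\[
\|\hS-\Sigma_0\|_1+\|\hO-\Omega_0\|_1\le Cb_T .
\]
(ii) $\max_j\|\hl_j-\lambda_{0j}\|=O_p(b_T)$, and $\|\hf_t-f_t\|=O_p(N^{-1/2}+b_T)$ for each $t$.\\
(iii) If $\sqrt m\,e_T=o_p(p_L)$, then $\hS_{S_L}=0$ wpa1. If $\sqrt m\,e_T=o_p(\min_{S_U}|\sigma_{ij}|)$, then wpa1 all entries of $\hS$ in $S_U$ have the correct sign.
\end{thm}

\begin{cor}[Lasso]\label{lasso}
Suppose Assumptions \ref{dgp}, \ref{par} and \ref{theta} hold, and $\max_i\sum_j|\sigma_{ij}|^q\le m_N$ for some $q\in[0,1)$, with $0^0=0$. Let $w_{ij}=1$ and $\mu_T\ge2C_0\nu_T$. If $m_N\mu_T^{1-q}\to0$ and $m_N\mu_T^{-q}=o(N)$, then
\[
\|\hS-\Sigma_0\|\le\|\hS-\Sigma_0\|_1=O_p(m_N\mu_T^{1-q}).
\]
\end{cor}

\begin{remark}
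For $\mu_T\asymp\nu_T$ the rate is $m_N(\log N/T)^{(1-q)/2}$. Cai and Zhou (2012) showed that this is the minimax spectral norm rate for high dimensional sparse covariances when the $u_t$ are observed and i.i.d.\ Gaussian. When $q=0$, the latent factors cost only the condition $m_N=o(N)$, however large $T$ is.
\end{remark}

\subsection{A counterexample}
One might hope that the bounds on $\|\Sigma_0\|_1$ and $\|\Omega_0\|_1$ make Assumption \ref{theta} redundant. They do not.

\begin{thm}\label{counter}
For every large enough $M$, there is a sequence of i.i.d.\ Gaussian one-factor models with $T=N^3$, $m=O(1)$ and $\rho_N=0$, together with adaptive Lasso weights, such that:\\
(i) the hypotheses of BL's Theorems 4.1 and 4.2 hold, as do Assumptions \ref{dgp}, \ref{par} and \ref{weights};\\
(ii) $\|\hS-\Sigma_0\|$ converges in probability to a positive constant.
\end{thm}

In this example the correlations live on a tree. A vanishing penalty on the leaves is amplified from level to level, until it removes a covariance of fixed size at the root.

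\section{Limiting Distributions}
\subsection{Loadings, factors and covariances}
We need one moment condition. It takes the place of the high-level Assumptions 3.4, 3.9, 3.10 and 3.12 that BL use for their two-step method.

\begin{assum}\label{quad}
$E|u_t'Au_t-\tr(A\Sigma_0)|^4\le C\|A\|_F^4$ for every nonrandom $N\times N$ matrix $A$.
\end{assum}

This holds if $u_t=P\epsilon_t$, where $\|P\|\le C$ and $\epsilon_t$ has independent standardized components with bounded eighth moments (Whittle 1960). Whenever we refer to $\Upsilon_j=\lim\var(T^{-1/2}\sum_tg_tu_{jt})$, we assume that the limit exists. The first result covers the Lasso and approximate sparsity, at the cost of a rotation.

\begin{thm}\label{rot}
Suppose the assumptions of Theorem \ref{main} and Assumption \ref{quad} hold, and $\sqrt T\,b_T(\nu_T+N^{-1})=o_p(1)$. Then there is an orthogonal matrix $O=I_r+O_p(b_T)$ such that $\sqrt T(O\hl_j-\lambda_{0j})\to^dN(0,\Upsilon_j)$ for each $j$.
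\end{thm}

The rotation disappears if the penalty distinguishes zero from nonzero entries.

\begin{assum}\label{exact}
$\rho_N=0$, $p_U=O_p(\nu_T)$ and $\sqrt m\,\nu_T=o_p(p_L)$.
\end{assum}

On the symmetric matrices supported on $S_U$, define the positive definite operator $\cH X=(\Omega_0X\Omega_0)_{S_U}$. For $(i,j)\in S_U$, let $A^{ij}=\cH^{-1}[(\iota_i\iota_j'+\iota_j\iota_i')/2]$, where $\iota_i$ is the $i$th unit vector. Put
\[
\psi^{ij}_t=\langle\Omega_0A^{ij}\Omega_0,\ u_tu_t'-\Sigma_0\rangle,\qquad
\eta_T=\frac{m}{\sqrt{NT}}+m^2\nu_T\Big(\nu_T+\frac1N\Big)+mp_U .
\]

\begin{thm}\label{clt}
Suppose the assumptions of Theorem \ref{main} and Assumptions \ref{quad} and \ref{exact} hold.\\
(i) For each $j$, and each $(i,j)\in S_U$ respectively,
\[
\hl_j-\lambda_{0j}=\frac1T\sum_tg_tu_{jt}+O_p(\eta_T),\qquad \hS_{ij}-\sigma_{ij}=\frac1T\sum_t\psi_t^{ij}+O_p(\eta_T).
\]
(ii) If $\sqrt T\eta_T=o_p(1)$, then $\sqrt T(\hl_j-\lambda_{0j})\to^dN(0,\Upsilon_j)$. If in addition $v_{ij}^2=\var(T^{-1/2}\sum_t\psi_t^{ij})\ge c$, then $\sqrt T(\hS_{ij}-\sigma_{ij})/v_{ij}\to^dN(0,1)$.\\
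(iii) Suppose $Q_N\to Q$, $N^{-1/2}\Xi'u_t\to^dN(0,Q)$, and $\sqrt N\{\eta_T+m(\log N)^{1/r_3}/T\}=o_p(1)$. Then, for each $t$,
\[
\sqrt N(\hf_t-f_t)\to^dN(0,Q^{-1}).
\]
\end{thm}

\begin{remark}
\begin{enumerate}
\item The limit for $\hl_j$ is that of least squares with observed factors. The limit for $\hf_t$ is that of generalized least squares with known $\Lambda_0$ and $\Sigma_0$. For i.i.d.\ Gaussian errors $v_{ij}^2=2(A^{ij})_{ij}$. This is the Cram\'er--Rao bound when $u_t$ is observed and $S_U$ is known, because the Fisher information is then $\cH/2$.
\item Let $m=O(1)$ and $p_U=0$. The rate condition in (ii) becomes $\log N=o(\sqrt T)$, and that in (iii) becomes $\sqrt N(\log N)^{\max(1,1/r_3)}=o(T)$. BL's Theorems 3.5 and 3.6 for the two-step estimator also require $T=o(N^2)$. Here $N$ may diverge arbitrarily slowly.
\end{enumerate}
\end{remark}

\subsection{Two examples}
\begin{cor}\label{examples}
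Suppose Assumptions \ref{dgp} and \ref{par} hold, $S_U$ is the support of $\Sigma_0$, and $m\bar\nu_T\to0$, where $\bar\nu_T=\nu_T+N^{-1}$. Let $\sigma_{\min}=\min_{S_U}|\sigma_{ij}|\gg\bar\nu_T$. Then Assumptions \ref{weights} and \ref{exact} hold in both of the following cases.\\
(i) SCAD, with $\sqrt m\,\nu_T+N^{-1}\ll\mu_T\ll\sigma_{\min}$. Here $p_U=0$ wpa1.\\
(ii) Adaptive Lasso, with $\delta_T=O(\bar\nu_T)$ and $\sqrt m\,\nu_T\bar\nu_T^\gamma\ll\mu_T=O(\nu_T\sigma_{\min}^\gamma)$. Here $p_U=O_p(\mu_T\sigma_{\min}^{-\gamma})$.
\end{cor}

\section{Conclusion}
Under a row-wise positivity condition on the error precision matrix, the joint penalized likelihood estimator is unique, attains the optimal operator norm rate, and supports efficient inference. Some condition beyond BL's is needed for operator norm consistency, although we do not claim that ours is the weakest. Two questions remain. Theorem \ref{clt} uses exact sparsity, and it would be useful to relax this. Also, the results concern the global minimizer, and we have not shown that a particular algorithm finds it.

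\appendix
\section{Proofs for a generic covariance}
Let $B=T^{-1}\sum_tu_tf_t'$, $L=\Lambda_0+B$, $u_t^*=u_t-\bar u-Bf_t$ and $S_e=T^{-1}\sum_tu_t^*u_t^{*\prime}$. Then $y_t-\bar y=Lf_t+u_t^*$ and $\sum_tu_t^*f_t'=0$, so
\begin{equation}\label{dec}
S_y=LL'+S_e,\qquad S_e=\Sigma_0+U_T-\bar u\bar u'-BB' .
\end{equation}
We work throughout on the event that the bound in Assumption \ref{dgp}(iv) holds and $\|H-I_r\|+\|\bar g\|\le\nu_T$. Its probability tends to one, and we take $N$ and $T$ large. Since $B=(B_g-\bar u\bar g')H'^{-1}$, on this event
\begin{equation}\label{good}
|B-B_g|_\infty+|S_e-\Sigma_0-U_T|_\infty\le C\nu_T^2,\qquad |L-\Lambda_g|_\infty+|\Lambda_0-\Lambda_g|_\infty\le C\nu_T .
\end{equation}
In particular $|L|_\infty\le C$ and $\lambda_{\min}(L'L)\ge cN$.

Fix a reference matrix $\Sigma_*\in\Gamma$ and a positive $\varepsilon=o(1)$ with $|S_e-\Sigma_*|_\infty\le\varepsilon$. Unless stated otherwise, $\Sigma_*=\Sigma_0$ and $\varepsilon=C\nu_T$. Note that $\|S_e\|\le M+N\varepsilon=o(N)$. We often use $|P_1XP_2'|_\infty\le\|P_1\|_1|X|_\infty\|P_2\|_1$. The next two lemmas are deterministic. Their constants depend only on $M$, $r$ and the two bounds on $L$.

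\begin{lem}\label{prof}
Let $\Sigma\in\Gamma$, $\Omega=\Sigma^{-1}$ and $W=S_e-\Sigma$. There is an $N\times r$ matrix $V$ with $L'V=I_r$ and $|V|_\infty\le C/N$ such that the following hold.\\
(i) The minimizers of $\ell(\cdot,\Sigma)$ are the matrices $\Lambda_\Sigma O$ with $O$ orthogonal, where
\[
\Lambda_\Sigma=(L+WV)(I_r+V'WV)^{-1/2}.\qquad\text{Moreover } V=\Omega\Lambda_\Sigma(L'\Omega\Lambda_\Sigma)^{-1}.
\]
(ii) $S_yV=\Sigma VJ$ for a matrix $J$ with $\|J\|\le CN$ and $\|J^{-1}\|\le C/N$.\\
(iii) Put $\cC=\Lambda_\Sigma\Lambda_\Sigma'+\Sigma$ and $R=S_y-\cC$. Then $RV=0$ and $\cC^{-1}=\Omega-V\Phi V'$, where $\Phi=(J-I_r)(I_r+V'S_eV)^{-1}$. The gradient of $\ell$ in its second argument at $(\Lambda_\Sigma,\Sigma)$ is $-G$, where $G=\Omega R\Omega$.\\
(iv) $\|V'WV\|+|\Lambda_\Sigma-L|_\infty+|R+\Sigma-\Sigma_*|_\infty\le C(\varepsilon+\|\Sigma-\Sigma_*\|_1/N)$.
\end{lem}

\begin{proof}
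Let $d_1\ge d_2\ge\cdots$ be the eigenvalues of $\Omega^{1/2}S_y\Omega^{1/2}$. Let $Z$ hold the first $r$ orthonormal eigenvectors, and put $\cD=\diag(d_1,\dots,d_r)$ and $Y=\Omega^{1/2}Z$. By (\ref{dec}) and Weyl's inequality, $cN\le d_r\le d_1\le CN$ and $d_{r+1}=o(N)$. It is classical that when $d_r>\max(1,d_{r+1})$, the minimizers of $\ell(\cdot,\Sigma)$ are exactly the matrices $\Lambda=\Sigma Y(\cD-I_r)^{1/2}O$ (Lawley and Maxwell 1971, Chapter 4). For these,
\begin{equation}\label{eig}
S_yY=\Sigma Y\cD=\cC Y,\qquad \cC^{-1}=\Omega-Y(I_r-\cD^{-1})Y' .
\end{equation}
Since $Y'LL'Y=\cD-Y'S_eY$, the singular values of $L'Y$ are of order $\sqrt N$. Set $V=Y(L'Y)^{-1}$ and $J=(L'Y)\cD(L'Y)^{-1}$. This gives (ii). The rows of $S_y$ have Euclidean norm at most $C\sqrt N$, so $Y=\Omega S_yY\cD^{-1}$ gives $|Y|_\infty\le CN^{-1/2}$. Hence $|V|_\infty\le C/N$.

By (\ref{eig}), $RV=0$ and $I_r+V'S_eV=V'S_yV=(Y'L)^{-1}\cD(L'Y)^{-1}$. Therefore $\Phi=(L'Y)(I_r-\cD^{-1})(Y'L)$, which is the formula for $\cC^{-1}$. The gradient is $-\cC^{-1}R\,\cC^{-1}$, and this equals $-\Omega R\Omega$ because $RV=0$. This proves (iii).

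For a minimizer $\Lambda$, the equation $RV=0$ reads $\Lambda(\Lambda'V)=L+WV$. Thus $(\Lambda'V)'(\Lambda'V)=I_r+V'WV$. The matrix $\Lambda'V$ is invertible, and its polar decomposition gives the first formula in (i). The second holds because $V$ and $\Omega\Lambda$ have the same column space and $L'V=I_r$.

Finally, $W=(S_e-\Sigma_*)-(\Sigma-\Sigma_*)$ gives $|WV|_\infty\le C(\varepsilon+\|\Sigma-\Sigma_*\|_1/N)=o(1)$. The same bound follows for $V'WV$ and then for $\Lambda_\Sigma-L$. Since $R=W+LL'-\Lambda_\Sigma\Lambda_\Sigma'$, we obtain (iv).
\end{proof}

Taking $\Sigma=I_N$ in this proof gives $R^{PC}=S_y-\Lambda_I\Lambda_I'-YY'$. This recovers the bound stated by Liao (2016):
\begin{equation}\label{pc}
|R^{PC}-\Sigma_0|_\infty\le C(\nu_T+N^{-1}).
\end{equation}

Write $\bar\ell(\Sigma)=\min_\Lambda\ell(\Lambda,\Sigma)$ and $F=\bar\ell+\pen$. A tilde marks the objects of Lemma \ref{prof} evaluated at $\tS$.

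\begin{lem}\label{curv}
There are $c_1,C_1>0$ with the following property. Let $\tS\in\Gamma$, $\|\tS-\Sigma_*\|_1\le b$ and $s\ge\varepsilon+b/N$. Then for every $\Sigma\in\Gamma$, with $\Delta=\Sigma-\tS$,
\[
\bar\ell(\Sigma)-\bar\ell(\tS)+\langle\tilde G,\Delta\rangle\ \ge\ \{c_1\min(1,Ns)-C_1b\}\|\Delta\|_F^2-C_1s\|\Delta\|_{1,2}^2 .
\]
\end{lem}

\begin{proof}
We first bound the change in $V$. Put $X=VJ=\Omega(L+S_eV)$, so that $|X|_\infty\le C$ and $J=L'X$. We have the identities
\[
\Sigma(X-\tilde X)=-\Delta\tilde X+S_e(V-\tilde V),\qquad V-\tilde V=(I_N-\tilde VL')(X-\tilde X)J^{-1}.
\]
The second gives $\|V-\tilde V\|_F\le C\|X-\tilde X\|_F/N$. Since $\|S_e\|=o(N)$ and $\|\Delta\tilde X\|_F\le C\|\Delta\|_{1,2}$, the first then gives $\|X-\tilde X\|_F\le C\|\Delta\|_{1,2}$. Hence
\begin{equation}\label{dV}
\|V-\tilde V\|_F\le C\|\Delta\|_{1,2}/N,\qquad \|J-\tilde J\|_F\le C\sqrt N\|\Delta\|_{1,2}.
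\end{equation}
As $\|V\|\le CN^{-1/2}$, the positive semidefinite matrix $V'S_eV$ changes by at most $CN^{-1/2}\|\Delta\|_{1,2}$. So $\|\Phi\|\le CN$ and $\|\Phi-\tilde\Phi\|_F\le C\sqrt N\|\Delta\|_{1,2}$, which gives
\begin{equation}\label{dPhi}
\|V\Phi V'-\tilde V\tilde\Phi\tilde V'\|_F\le CN^{-1/2}\|\Delta\|_{1,2}.
\end{equation}

Now write $\bar\ell(\Sigma)-\bar\ell(\tS)=\mathcal K+\langle\tilde R,\cC^{-1}-\tilde\cC^{-1}\rangle$, where
\[
\mathcal K=\log\det\cC-\log\det\tilde\cC+\langle\tilde\cC,\cC^{-1}-\tilde\cC^{-1}\rangle .
\]
This $\mathcal K$ is the first order Taylor remainder of $-\log\det$ between $\tilde\cC^{-1}$ and $\cC^{-1}$. Both matrices have norm at most $M$, so $\mathcal K\ge\|\cC^{-1}-\tilde\cC^{-1}\|_F^2/(2M^2)$. By (\ref{dPhi}) and $\|\Omega-\tO\|_F\ge\|\Delta\|_F/M^2$, we get $\mathcal K\ge c_1\|\Delta\|_F^2-C\|\Delta\|_{1,2}^2/N$. Because $\mathcal K\ge0$,
\begin{equation}\label{K}
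\mathcal K\ge\min(1,Ns)\,\mathcal K\ge c_1\min(1,Ns)\|\Delta\|_F^2-Cs\|\Delta\|_{1,2}^2 .
\end{equation}

For the other term, use $\tilde R\tilde V=0$ and $\Omega-\tO=-\tO\Delta\tO+\tO\Delta\Omega\Delta\tO$:
\[
\langle\tilde R,\cC^{-1}-\tilde\cC^{-1}\rangle=-\langle\tilde G,\Delta\rangle+\langle\tilde G,\Delta\Omega\Delta\rangle-\tr\{\Phi(V-\tilde V)'\tilde R(V-\tilde V)\}.
\]
By Lemma \ref{prof}(iv), each of $\tilde R$ and $\tilde G$ is the sum of a matrix of spectral norm at most $Cb$ and a matrix with entries bounded by $Cs$. If $a_k=\sum_j|\Delta_{kj}|$, then $|\Delta\Omega\Delta|_1\le\sum_{k,l}a_k|\Omega_{kl}|a_l\le M\|\Delta\|_{1,2}^2$. So the second term is at most $Cb\|\Delta\|_F^2+Cs\|\Delta\|_{1,2}^2$ in absolute value. By (\ref{dV}), the third is at most $CN(b+Ns)N^{-2}\|\Delta\|_{1,2}^2\le Cs\|\Delta\|_{1,2}^2$. Together with (\ref{K}), this proves the lemma.
\end{proof}

\begin{lem}\label{transfer}
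Let $\Delta=\hS-\Sigma_0$, $\cL=\Lambda_{\hS}$ and $\hL=\cL O$, and evaluate $V$ and $W$ at $\hS$. Put $\Psi=N^{-1}(\cL'\hO\cL-\Lambda_0'\Omega_0\Lambda_0)$. Then
\begin{equation}\label{O}
\|O-I_r\|\le C\|\Psi\|\le C(\nu_T+|\Delta|_1/N),
\end{equation}
\begin{equation}\label{fhat}
\hf_t=O'(I_r+V'WV)^{-1/2}(f_t+V'u_t^*).
\end{equation}
Moreover, $|\hL-\Lambda_0|_\infty\le C(\nu_T+|\Delta|_1/N)$ and $\|\hf_t-f_t\|=O_p(N^{-1/2}+\nu_T+N^{-1/2}\|\Delta\|_{1,2})$.
\end{lem}

\begin{proof}
The columns of $O$ are the ordered eigenvectors of $N^{-1}\Lambda_0'\Omega_0\Lambda_0+\Psi$, and the first summand is diagonal with separated entries. The Davis--Kahan inequality and the sign convention give $\|O-I_r\|\le C\|\Psi\|$ for small $\Psi$, and the bound is trivial otherwise. Lemma \ref{prof}(iv) gives $|\cL-\Lambda_0|_\infty\le C(\nu_T+\|\Delta\|_1/N)$. Also $\Lambda_0'(\hO-\Omega_0)\Lambda_0=-(\Omega_0\Lambda_0)'\Delta(\hO\Lambda_0)$ has norm at most $C|\Delta|_1$. This proves (\ref{O}) and the bound for $\hL$.

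By Lemma \ref{prof}(i), $\hf_t=(V'\hL)^{-1}V'(Lf_t+u_t^*)$ and $V'\hL=(I_r+V'WV)^{1/2}O$, which gives (\ref{fhat}). Next, $V'(\bar u+Bf_t)=O_p(\nu_T)$ and $\|V'u_t\|\le CN^{-1}\|(\hO\cL)'u_t\|$. The matrix $\hO\cL-\Xi=\hO(\cL-\Lambda_g-\Delta\Xi)$ has Frobenius norm at most $C(\sqrt N\nu_T+\|\Delta\|_{1,2})$. Both $\|\Xi'u_t\|$ and $\|u_t\|$ are $O_p(\sqrt N)$. Since $|\Delta|_1\le\sqrt N\|\Delta\|_{1,2}$, the bound for $\hf_t$ follows.
\end{proof}

\section{Proofs for Section 3}
\subsection{Proof of Theorem \ref{frob}}
Apply Lemma \ref{curv} with $\tS=\Sigma_0$, $b=0$ and $s=\varepsilon+1/N$, and let $\Delta=\hS-\Sigma_0$. The inequality $F(\hS)\le F(\Sigma_0)$ gives
\begin{equation}\label{basic}
c_1\|\Delta\|_F^2+p_L|\Delta_{S_L}|_1\le\langle\tilde G,\Delta\rangle+C_1s\|\Delta\|_{1,2}^2+p_U\sqrt D\|\Delta\|_F+2\kappa_T .
\end{equation}
We have $|\tilde G|_\infty\le Cs$ and $\|\Delta\|_{1,2}^2\le2M|\Delta|_1$. So the first two terms on the right are at most $Cs|\Delta|_1\le Cs(\sqrt{N+D}\|\Delta\|_F+|\Delta_{S_L}|_1)$. For large $C_0$ we have $Cs\le p_L/2$, and hence
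\[
\|\Delta\|_F^2+p_L|\Delta_{S_L}|_1\le CNa_T^2,\qquad |\Delta|_1\le CN\bar a_T .
\]
Lemma \ref{transfer} and $\bar a_T\ge\nu_T+1/N$ now give the three bounds.

Suppose next that $ms\to0$. In (\ref{basic}) use instead
\[
\|\Delta\|_{1,2}^2\le2m\|\Delta\|_F^2+4M|\Delta_{S_L}|_1,\qquad \langle\tilde G,\Delta\rangle\le\|\tilde G_{S_U}\|_F\|\Delta\|_F+Cs|\Delta_{S_L}|_1 .
\]
It remains to show that $\|\tilde G_{S_U}\|_F^2=O_p((N+D)/T)$. On our event, (\ref{dec}) gives $|\tilde W_{ij}|\le\chi_{ij}:=|U_{T,ij}|+C|\bar u_i|+C\|B_g'\iota_i\|$. Mixing and the tail bounds give $E\chi_{ij}^2\le C/T$. By Lemma \ref{prof}(i), row $i$ of $\Lambda_{\Sigma_0}-L$ has norm at most $C(N^{-1}\sum_k\chi_{ik}+N^{-2}\sum_{k,l}\chi_{kl})$. Hence each $|\tilde R_{ij}|$, and so each $|\tilde G_{ij}|$, is bounded by a combination of the $\chi_{kl}$ with nonrandom nonnegative coefficients summing to at most $C$. Such a combination has second moment at most $C/T$, and Markov's inequality finishes the proof. \qed

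\subsection{Proof of Theorem \ref{main}}
Let $\Sigma_*=(\Sigma_0)_{S_U}$, $\varepsilon=C\nu_T+\tau_N$ and $e=\varepsilon+p_U$. Put $b=Kme$, where the constant $K$ is chosen in Step 1. We restrict further to an event, of probability tending to one, on which $me=o(1)$ and Assumption \ref{weights}(ii) holds. Thus $e\le Cp_L$ and $b/N=o(e)$. Since $b+\rho_N=o(1)$, the ball
\[
\mathcal B=\{\Sigma=\Sigma':\|\Sigma-\Sigma_*\|_1\le b\}
\]
lies in the interior of $\Gamma$. By (\ref{lip}), $\theta(\Sigma^{-1})\ge c$ on $\mathcal B$.

\medskip\noindent\textbf{Step 1: a stationary point near $\Sigma_*$.}
Let $\tS$ minimize $F$ over $\mathcal B$, and put $\tD=\tS-\Sigma_*$. Then $\tS$ also minimizes $\ell(\Lambda_{\tS},\cdot)+\pen$ over $\mathcal B$. Moving the entries $(i,j)$ and $(j,i)$ of $\tS$ toward those of $\Sigma_*$ keeps the matrix in $\mathcal B$. The directional derivative of this move is nonnegative, so by convexity of the penalty,
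\begin{equation}\label{entry}
\tilde G_{ij}\tD_{ij}+p_{ij}(|\Sigma_{*,ij}|-|\tS_{ij}|)\ge0\qquad\text{for all }i,j.
\end{equation}
By Lemma \ref{prof}(iv),
\begin{equation}\label{zeta}
|\tilde G+\tO\tD\tO|_\infty\le\zeta:=C(\varepsilon+b/N).
\end{equation}
For large $C_0$ and $N$ we have $\zeta\le p_L/4$ and $\zeta\le Ce$. This last constant, like the remaining ones in this step, does not depend on $K$.

Let $X=\tD\tO\tD$ and $x=\|\tD\|_{2,\infty}$. Then $X$ is positive semidefinite, and $x^2/M\le\max_iX_{ii}\le Mx^2$. Summing (\ref{entry}) over $j$ for a fixed row $i$ gives
\begin{equation}\label{row}
(\tO X)_{ii}+\tfrac34p_L\sum_{j:(i,j)\in S_L}|\tD_{ij}|\le(\zeta+p_U)\sum_{j:(i,j)\in S_U}|\tD_{ij}|\le Ce\sqrt m\,x .
\end{equation}
Drop the second term and maximize over $i$. The definition of $\theta$ gives $cx^2/M\le Ce\sqrt m\,x$, that is,
\begin{equation}\label{x}
\|\tD\|_{2,\infty}\le C\sqrt m\,e .
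\end{equation}
For every $i$, $|(\tO X)_{ii}|\le M^2x^2$. Returning to (\ref{row}), we get $\|\tD_{S_L}\|_1\le Cme^2/p_L\le Cme$. Also $\|\tD_{S_U}\|_1\le\sqrt m\,x$. Hence $\|\tD\|_1\le C_2me$, with $C_2$ free of $K$. Choose $K=2C_2$. Then $\tS$ is interior to $\mathcal B$, and so it satisfies the unconstrained first order conditions
\begin{equation}\label{kkt}
|\tilde G_{ij}|\le p_{ij},\qquad \tilde G_{ij}\tS_{ij}=p_{ij}|\tS_{ij}|\qquad\text{for all }i,j.
\end{equation}

\medskip\noindent\textbf{Step 2: $\tS$ is the only global minimizer.}
Let $\mathcal A=S_U\cup\{(i,j):|\tilde G_{ij}|>p_L/2\}$. On the second set, (\ref{zeta}) gives $|(\tO\tD\tO)_{ij}|>p_L/4$. Since $\|\tO\tD\tO\|_1\le M^2b$, each row of $\mathcal A$ has at most $m+4M^2b/p_L\le Cm$ elements. Take any $\Sigma\in\Gamma$ and put $\Delta=\Sigma-\tS$. Then
\[
\|\Delta\|_{1,2}^2\le Cm\|\Delta\|_F^2+4M|\Delta_{\mathcal A^c}|_1 .
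\]
By (\ref{kkt}), $\tS$ vanishes outside $\mathcal A$, and
\[
\pen(\Sigma)-\pen(\tS)-\langle\tilde G,\Delta\rangle=\sum_{i,j}(p_{ij}|\Sigma_{ij}|-\tilde G_{ij}\Sigma_{ij})\ge\tfrac12p_L|\Delta_{\mathcal A^c}|_1 .
\]
Apply Lemma \ref{curv} with $s=\varepsilon+\max(1,2C_1/c_1)\,b/N$. As $b=o(1)$, this choice gives $C_1b\le\frac12c_1\min(1,Ns)$. Therefore
\[
F(\Sigma)-F(\tS)\ge\{\tfrac12c_1\min(1,Ns)-Cms\}\|\Delta\|_F^2+(\tfrac12p_L-4MC_1s)|\Delta_{\mathcal A^c}|_1 .
\]
The first coefficient is positive because $ms=o(1)$ and $m=o(N)$. The second is positive for large $C_0$ because $s=\varepsilon+o(p_L)$. Hence $F(\Sigma)>F(\tS)$ for all $\Sigma\ne\tS$, and $\hS=\tS$.

\medskip\noindent\textbf{Step 3: conclusions.}
We have $\|\hS-\Sigma_0\|_1\le b+\rho_N\le Cb_T$ and $\hO-\Omega_0=\hO(\Sigma_0-\hS)\Omega_0$. Lemma \ref{prof}(i) determines $\hL\hL'$. This proves (i). Part (ii) follows from Lemma \ref{transfer}, since $|\Delta|_1/N\le N^{-1/2}\|\Delta\|_{1,2}\le\|\Delta\|_1$ for any $N\times N$ matrix $\Delta$. By (\ref{zeta}) and (\ref{x}), $|\tilde G|_\infty\le C\sqrt m\,e$. If this is below $p_L$, then (\ref{kkt}) forces $\hS_{S_L}=0$. The claim about signs follows from (\ref{x}). \qed

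\subsection{Proofs of Lemma \ref{suff} and Corollary \ref{lasso}}
Let $X$ be positive semidefinite with $X_{kk}=\max_iX_{ii}=1$. For $X_1=\Omega_0X\Omega_0$ we have $(\Sigma_0X_1)_{ii}=(\Omega_0X)_{ii}$ and $|X_1|_\infty\ge M^{-2}$. So $\theta(\Sigma_0)\ge c$ implies $\theta(\Omega_0)\ge c/M^2$, and it suffices to bound $\theta(A)$. In case (i), $(AX)_{kk}\ge A_{kk}-\sum_{j\ne k}|A_{kj}|\ge c$.

In case (ii) we conjugate by a slowly varying weight, a device of Combes and Thomas (1973). For $h\ge1$ let $\phi_i=(1+d(i,k)/h)^{-\beta}$ and $P=\diag(\phi_i)$. By the triangle inequality,
\[
|\phi_i/\phi_j-1|\le(1+d(i,j)/h)^\beta-1\le h^{-\min(1,\beta)}(1+d(i,j))^\beta .
\]
For a large fixed $h$, the row and column sums of $|PAP^{-1}-A|$ are therefore at most $1/(2M)$, and so is the spectral norm of $PAP^{-1}-A$. Hence
\[
\sum_i\phi_i^2(AX)_{ii}=\tr(PAP^{-1}\,PXP)\ge\frac{\tr(PXP)}{2M}\ge\frac1{2M}.
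\]
Since $\sum_i\phi_i^2\le Ch^{2\beta}$, the lemma follows.

For the corollary, let $S_U$ consist of the diagonal and the pairs with $|\sigma_{ij}|>\mu_T/(2C_0)$. Then $p_U\le p_L=\mu_T$, $\tau_N\le\mu_T/(2C_0)$, $m\le Cm_N\mu_T^{-q}$ and $\rho_N\le Cm_N\mu_T^{1-q}$. So Assumption \ref{weights} holds with $b_T\le Cm_N\mu_T^{1-q}$. \qed

\subsection{Proof of Theorem \ref{counter}}
\noindent\textbf{The covariance.}
Start with one point at level $0$. For each point at level $l<h$, create $100$ groups, each made of that point and $10^4$ new points of level $l+1$. Let $\cN$ be the point-by-group incidence matrix, and
\[
\Omega_1=\begin{pmatrix}I+\cN\cN'&\cN\\ \cN'&I\end{pmatrix},\qquad
\Omega_1^{-1}=\begin{pmatrix}I&-\cN\\ -\cN'&I+\cN'\cN\end{pmatrix}.
\]
Both matrices are positive definite, with integer entries and absolute row sums bounded uniformly in $h$. Put $\tS=\diag(\Omega_1^{-1},\Omega_1^{-1})$. Its dimension is $N\asymp10^{6h}$, and we let $h\to\infty$. Take $M$ at least twice the bound on the row sums.

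Define $x_0=1$, $101^2x_0+10^6x_1=0$, and
\begin{equation}\label{rec}
x_{l-1}+(102^2+9999)\,x_l+10^6x_{l+1}=0,\qquad 1\le l<h .
\end{equation}
The ratios $z_l=-x_{l+1}/x_l$ satisfy $z_0>0.01$ and $10^6z_l=20403-1/z_{l-1}$. By induction $z_l\in[0.02,0.021]$ for $l\ge1$. So $|x_l|$ decreases, and
\[
N^{-0.29}\ll|x_h|\le|x_{h-1}|\ll N^{-0.27}.
\]
Let $X$ be diagonal, with entry $x_l$ at each point of level $l$ and $0$ at each group. For a constant $\beta\in(0,1)$ set
\[
\Sigma_0=\tS+\beta\begin{pmatrix}0&X\\X&0\end{pmatrix},\qquad
G_0=\tO(\Sigma_0-\tS)\tO=\beta\begin{pmatrix}0&\Omega_1X\Omega_1\\ \Omega_1X\Omega_1&0\end{pmatrix}.
\]
Then $\|\Sigma_0-\tS\|=\|\Sigma_0-\tS\|_1=\beta$. Choose $\beta$ so small that Assumption \ref{par}(iii) holds and $C_1\beta\le c_1/2$.

Call $(i,j)$ a \textit{link} if it joins the two copies of a point. A point $k$ at a level $1\le l<h$ has $\Omega_{1,kk}=102$. It shares exactly one group with each of its parent, $9999$ siblings and $10^6$ children. Thus $(\Omega_1X\Omega_1)_{kk}$ is the left side of (\ref{rec}). The root is similar, with $\Omega_{1,kk}=101$. So $G_0$ vanishes on all links of level below $h$, and is $O(N^{-0.27})$ on links of level $h$. It also vanishes on the support of $\tS$, and $|G_0|_\infty\le C$.

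\medskip\noindent\textbf{The model and the weights.}
Let $r=1$ and $\Lambda_g=(1,\dots,1)'$, let $(g_t,u_t)$ be i.i.d.\ Gaussian, and let $S_U$ be the support of $\Sigma_0$. Take $T=N^3$, $\gamma=1$, $\delta_T=1/N$ and $\mu_T=N^{-0.53}$. By (\ref{pc}), wpa1:
\[
p_L\ge cN^{0.47},\qquad p_U\le N^{-0.24},
\]
\[
p_{ij}\le2\mu_T\text{ on the support of }\tS,\qquad p_{ij}\ge N^{-0.26}\text{ on links of level }h.
\]
BL's sequence $\omega_T=\nu_T+N^{-1/2}$ is of order $N^{-1/2}$ here. Their requirements $\delta_T\ll\omega_T$, $\omega_T^2\ll\mu_T\ll\omega_T$, $\omega_T\ll\min_{S_U}|\sigma_{ij}|$ and $D=O(N)$ all hold. Those involving the entries in $S_L$ are trivial, as these entries are zero. With the bounds on $p_L$ and $p_U$, this proves (i).

\medskip\noindent\textbf{The estimator.}
Apply Lemma \ref{curv} at $\tS$, with $\Sigma_*=\Sigma_0$, $b=\beta$ and $s=2/N$. By Lemma \ref{prof}(iv), $|\tilde G-G_0|_\infty\le C/N$. With $\Delta=\hS-\tS$ and $\|\Delta\|_{1,2}^2\le2M|\Delta|_1$, the inequality $F(\hS)\le F(\tS)$ gives
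\[
\frac{c_1}2\|\Delta\|_F^2\le\sum_{i,j}\Big\{\Big(|G_{0,ij}|+\frac CN\Big)|\Delta_{ij}|+p_{ij}(|\tS_{ij}|-|\hS_{ij}|)\Big\}.
\]
The terms in $S_L$ are nonpositive. On a link, $\tS_{ij}=0$ and $|G_{0,ij}|\le p_{ij}$, so the term is at most $C|\Delta_{ij}|/N$. On the support of $\tS$ it is at most $C\mu_T|\Delta_{ij}|$. Since $S_U$ has $O(N)$ elements, $\|\Delta\|_F\le C\sqrt N\mu_T\to0$. Therefore $\|\hS-\Sigma_0\|\to^p\beta$. \qed

\section{Proofs for Section 4}
We use two standard facts about mixing sequences. The first is Davydov's (1968) inequality. If $\xi_1$ and $\xi_2$ depend on a past and a future separated by $k$ periods, then $|\mathrm{cov}(\xi_1,\xi_2)|\le C\alpha(k)^{1-1/q_1-1/q_2}\|\xi_1\|_{L^{q_1}}\|\xi_2\|_{L^{q_2}}$. The second is a central limit theorem (Ekstr\"om 2014). Suppose a centered triangular array has bounded fourth moments and satisfies Assumption \ref{dgp}(iii). If the variance of its normalized sum $T^{-1/2}\sum_t\xi_t$ converges to $v^2$, then that sum converges in law to $N(0,v^2)$.

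Assumption \ref{quad} with $A=aa'$ gives $E(a'u_t)^8\le C\|a\|^8$. Davydov's inequality with $q_1=q_2=4$ then gives, for nonrandom $A$ and $a$,
\begin{equation}\label{mom}
E\langle A,U_T\rangle^2\le C\|A\|_F^2/T,\qquad E\|a'B_g\|^2+E(a'\bar u)^2\le C\|a\|^2/T .
\end{equation}
We keep the notation of Lemma \ref{transfer}, and evaluate $R$ at $\hS$. We write $O_\infty(x)$ for a matrix whose largest absolute entry is $O_p(x)$.

\subsection{Proof of Theorem \ref{rot}}
Let $V_g=\Xi(\Lambda_g'\Xi)^{-1}$, which is nonrandom, and $x_T=(NT)^{-1/2}+b_T(\nu_T+N^{-1})$. Theorem \ref{main} and Lemma \ref{prof} give
\begin{equation}\label{Vg}
\hO\cL=\Xi+O_\infty(b_T),\qquad V=V_g+O_\infty(b_T/N).
\end{equation}
By (\ref{good}), $W=U_T-\Delta+O_\infty(\nu_T^2)$. Hence $WV=U_TV_g+O_\infty(x_T)$. By (\ref{mom}), each row of $U_TV_g$ has second moment at most $C/(NT)$. It follows that $V'WV=O_p(x_T)$, and Lemma \ref{prof}(i) yields
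\begin{equation}\label{exp}
\cL=L+U_TV_g+O_\infty(x_T)=\Lambda_0+B_g+U_TV_g+O_\infty(x_T).
\end{equation}
Row $j$ of this equation says that
\begin{equation}\label{rowj}
O\hl_j-\lambda_{0j}=\frac1T\sum_tg_tu_{jt}+O_p(x_T).
\end{equation}
Since $\sqrt Tx_T=o_p(1)$, the central limit theorem gives the result. The bound on $O-I_r$ is (\ref{O}). \qed

\subsection{Proof of Theorem \ref{clt}}
Equations (\ref{Vg})--(\ref{rowj}) did not use the rate condition of Theorem \ref{rot}, so they remain available. Now $m\nu_T\le b_T=O_p(m\nu_T)$. Thus $x_T=O_p(\nu_T)$, and both $b_T^2$ and $m(x_T+p_U)$ are $O_p(\eta_T)$. By Theorem \ref{main}(iii) and (\ref{x}), $\Delta$ is supported on $S_U$ wpa1, and $\|\Delta\|_{2,\infty}=O_p(\sqrt m\,\nu_T)$.

\subsubsection{The covariance}
Let $U^\circ=U_T-U_TV_g\Lambda_g'-\Lambda_gV_g'U_T$, which is $O_\infty(\nu_T)$. From $R=W+LL'-\cL\cL'$ and (\ref{exp}),
\[
R=U^\circ-\Delta+O_\infty(x_T).
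\]
By (\ref{kkt}), $|(\hO R\hO)_{S_U}|_\infty\le p_U$. Also $\hO U^\circ\hO=\Omega_0U^\circ\Omega_0+O_\infty(b_T\nu_T)$. The inequality $\|P_1XP_2\|_{2,\infty}\le\|P_1\|_1\|X\|_{2,\infty}\|P_2\|$ shows that $\|\hO\Delta\hO-\Omega_0\Delta\Omega_0\|_{2,\infty}=O_p(\sqrt m\,b_T\nu_T)$. So, with $\Delta^\circ=\cH^{-1}(\Omega_0U^\circ\Omega_0)_{S_U}$,
\[
\|\cH(\Delta-\Delta^\circ)\|_{2,\infty}=O_p\big(\sqrt m\,(x_T+p_U)\big).
\]
For any symmetric $X$ supported on $S_U$, Assumption \ref{theta} gives
\[
\frac cM\|X\|_{2,\infty}^2\le\max_i(\Omega_0X\Omega_0X)_{ii}=\max_i\sum_j(\cH X)_{ij}X_{ij}\le\|\cH X\|_{2,\infty}\|X\|_{2,\infty}.
\]
Since such an $X$ has $\|X\|_1\le\sqrt m\|X\|_{2,\infty}$, we conclude that
\begin{equation}\label{bahadur}
\|\Delta-\Delta^\circ\|_1=O_p(\eta_T).
\end{equation}

The operator $\cH$ is self-adjoint with eigenvalues at least $M^{-2}$, and $\|V_g\Lambda_g'\|\le C$. So for nonrandom $A$,
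\begin{equation}\label{dual}
\langle A,\Delta^\circ\rangle=\langle A^*,U_T\rangle\quad\text{for a nonrandom $A^*$ with }\|A^*\|_F\le C\|A_{S_U}\|_F .
\end{equation}
For a single entry, $\Delta^\circ_{ij}=\langle\Omega_0A^{ij}\Omega_0,U_T\rangle-2\langle\Omega_0A^{ij}\Xi V_g',U_T\rangle$. We have $\|A^{ij}\Xi\|_F\le C\|A^{ij}\|_{1,2}\le C\sqrt m$ and $\|V_g\|\le CN^{-1/2}$. By (\ref{mom}), the last term is $O_p(\sqrt{m/(NT)})$. This proves the expansion of $\hS_{ij}$.

\subsubsection{The loadings}
By (\ref{Vg}) and (\ref{exp}),
\[
N^{-1}\Lambda_0'\hO(\cL-\Lambda_0)=N^{-1}\Xi'(B_g+U_TV_g)+O_p(x_T)=O_p(x_T),
\]
where the last step uses (\ref{mom}). The term of $\Psi$ that is quadratic in $\cL-\Lambda_0$ is $O_p(\nu_T^2)$. The remaining term is
\[
N^{-1}\Lambda_0'(\hO-\Omega_0)\Lambda_0=-N^{-1}\Xi'\Delta\Xi+O_p(b_T^2)=-N^{-1}\Xi'\Delta^\circ\Xi+O_p(\eta_T).
\]
Each entry of $\Xi'\Delta^\circ\Xi$ has the form (\ref{dual}) with $\|A_{S_U}\|_F\le C\sqrt{Nm}$. So $N^{-1}\Xi'\Delta^\circ\Xi=O_p(\sqrt{m/(NT)})$. Thus $\Psi=O_p(\eta_T)$, and (\ref{O}) gives $O=I_r+O_p(\eta_T)$. With (\ref{rowj}), this completes part (i). Part (ii) follows from the central limit theorem. For $\hS_{ij}$ we apply it along subsequences on which the bounded sequence $v_{ij}$ converges.

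\subsubsection{The factors}
By (\ref{mom}) and (\ref{Vg}), $V'(\bar u+Bf_t)=O_p(x_T)$. So (\ref{fhat}) and Lemma \ref{prof}(i) give
\begin{equation}\label{f1}
\hf_t-f_t=(Q_N+o_p(1))^{-1}N^{-1}(\hO\cL)'u_t+O_p(\eta_T).
\end{equation}
Substitute (\ref{Vg}), (\ref{exp}) and (\ref{bahadur}) into the identity $\hO\cL=\Omega_0(\cL-\Delta\hO\cL)$. This gives
\begin{equation}\label{f2}
\hO\cL=\Xi H+Z+O_\infty(\eta_T),\qquad Z=\Omega_0(B_g+U_TV_g-\Delta^\circ\Xi).
\end{equation}
Each column of $Z$ has the form $T^{-1}\sum_sz_s$, where $z_s$ is a fixed centered function of $(g_s,u_s)$. By Assumption \ref{quad} and (\ref{dual}), the entries of $z_s$ have $L^4$ norm at most $Cm$.

Choose an integer $k\asymp(\log N)^{1/r_3}$ with $\alpha(k)\le N^{-16}$. Since $E|u_t'z_s|\le CNm$, the dates with $|s-t|\le k$ contribute $O_p(mk/T)$ to $N^{-1}Z'u_t$. Let $z^+=T^{-1}\sum_{s>t+k}z_s$. Then $E\|z^+\|^2\le CNm^2/T$. Apply Davydov's inequality to $u_{it}u_{jt}$ and $z^+_iz^+_j$, with $q_1=4$ and $q_2=2$, and sum over $i,j$:
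\[
E(u_t'z^+)^2\le E(z^{+\prime}\Sigma_0z^+)+CN^2m^2\alpha(k)^{1/4}\le CNm^2/T+C .
\]
The dates $s<t-k$ are handled in the same way. Hence
\[
N^{-1/2}Z'u_t=O_p\big(\sqrt N\,mk/T+m/\sqrt T+N^{-1/2}\big)=o_p(1),
\]
where we used $m/\sqrt T\le\sqrt N\eta_T$. The remainder in (\ref{f2}) contributes $O_p(\eta_T)$ to (\ref{f1}), because $N^{-1}\sum_i|u_{it}|=O_p(1)$. As $H\to^pI_r$, we obtain
\[
\sqrt N(\hf_t-f_t)=Q^{-1}N^{-1/2}\Xi'u_t+o_p(1),
\]
which proves (iii). \qed

\subsection{Proof of Corollary \ref{examples}}
By (\ref{pc}), wpa1 $|R^{PC}_{ij}|\le C\bar\nu_T$ on $S_L$ and $|R^{PC}_{ij}|\ge\sigma_{\min}/2$ on $S_U$. For SCAD this gives $p_L=\mu_T$ and $p_U=0$. For the adaptive Lasso it gives $p_L\ge c\mu_T\bar\nu_T^{-\gamma}$ and $p_U\le C\mu_T\sigma_{\min}^{-\gamma}$. In both cases $p_U=O_p(\nu_T)$ and $\sqrt m\,\nu_T=o_p(p_L)$. Since $\tau_N=\rho_N=0$ and $m\bar\nu_T\to0$, both assumptions follow. \qed

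\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bai, J. (2003). Inferential theory for factor models of large dimensions. \textit{Econometrica} 71, 135--171.

Bai, J. and Li, K. (2016). Maximum likelihood estimation and inference for approximate factor models of high dimension. \textit{Rev. Econ. Statist.} 98, 298--309.

Bai, J. and Liao, Y. (2012). Efficient estimation of approximate factor models via regularized maximum likelihood. arXiv:1209.5911.

Bai, J. and Liao, Y. (2016). Efficient estimation of approximate factor models via penalized maximum likelihood. \textit{J. Econometrics} 191, 1--18.

Cai, T. and Zhou, H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \textit{Ann. Statist.} 40, 2389--2420.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \textit{Econometrica} 51, 1281--1304.

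Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \textit{Comm. Math. Phys.} 34, 251--270.

Davydov, Y. (1968). Convergence of distributions generated by stationary stochastic processes. \textit{Theory Probab. Appl.} 13, 691--696.

Ekstr\"om, M. (2014). A general central limit theorem for strong mixing sequences. \textit{Statist. Probab. Lett.} 94, 236--238.

Fan, J., Liao, Y. and Mincheva, M. (2011). High-dimensional covariance matrix estimation in approximate factor models. \textit{Ann. Statist.} 39, 3320--3356.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \textit{J. R. Stat. Soc. B} 75, 603--680.

Lam, C. and Fan, J. (2009). Sparsistency and rates of convergence in large covariance matrix estimation. \textit{Ann. Statist.} 37, 4254--4278.

Lawley, D. and Maxwell, A. (1971). \textit{Factor Analysis as a Statistical Method}, 2nd ed. Butterworths.

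Liao, Y. (2016). A note on choosing the threshold for large covariance estimations in factor models. arXiv:1608.08318.

Loh, P. and Wainwright, M. (2017). Support recovery without incoherence: a case for nonconvex regularization. \textit{Ann. Statist.} 45, 2455--2482.

Mathias, R. and Pang, J.-S. (1990). Error bounds for the linear complementarity problem with a P-matrix. \textit{Linear Algebra Appl.} 132, 123--136.

Negahban, S., Ravikumar, P., Wainwright, M. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. \textit{Statist. Sci.} 27, 538--557.

Poignard, B. and Terada, Y. (2020). Statistical analysis of sparse approximate factor models. \textit{Electron. J. Stat.} 14, 3315--3365.

Ravikumar, P., Wainwright, M., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \textit{Electron. J. Stat.} 5, 935--980.

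Wang, S., Yang, H. and Yao, C. (2019). On the penalized maximum likelihood estimation of high-dimensional approximate factor model. arXiv:1608.06189.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \textit{Theory Probab. Appl.} 5, 302--305.
\par}
\end{document}
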